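# Spurious Valleys of the Kernel Gradient Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel gradient discrepancy (KGD) measures the gradient of an entropy-regularised objective, and samplers have been proposed that minimise it in place of the objective. We ask whether this substitution preserves the benign landscape of a convex problem. It does not: the sublevel sets of KGD in the space of probability measures can be disconnected. In every dimension, and for the standard kernels, we construct a convex loss with a strongly log-concave target for which exact greedy minimisation of KGD is inconsistent, however ties are broken. We then determine when weak interactions are harmless in dimension at least two. For a suitably weighted Matérn kernel of Sobolev order $s$, smallness of the interaction in $C^r$ rules out such traps if and only if $r\ge s$, and greedy minimisation then converges at rate $n^{-1/2}$. For Gaussian and inverse multiquadric kernels, no value of $r$ suffices.

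*Keywords:* extensible sampling, optimisation landscape, post-Bayesian, Stein points

## 1 Introduction

Let $P$ be the probability distribution on $\mathbb R^d$ that minimises
$$\mathcal J(Q)=\mathcal L(Q)+\mathrm{KLD}(Q\|Q_0),\tag{1}$$
where $\mathcal L$ is a convex loss and $Q_0$ is a reference distribution. When $\mathcal L$ is nonlinear, as for mean field neural networks and predictively oriented posteriors, an unnormalised density for $P$ is generally unavailable. The objective is also infinite at every empirical measure. Chazal et al. (2025) addressed this with the *kernel gradient discrepancy* (KGD), a computable norm of the variational gradient of $\mathcal J$. They proposed to approximate $P$ by minimising KGD, for instance by gradient descent on particle locations (*KGD descent*) or by the greedy rule
$$x_n\in\operatorname*{arg\,min}_{x\in\mathbb R^d}\ \mathrm{KGD}\Big(\frac1n\delta_x+\frac1n\sum_{i<n}\delta_{x_i}\Big),\qquad Q_n:=\frac1n\sum_{i\le n}\delta_{x_i}\tag{2}$$
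(*extensible sampling*). They left the analysis of (2) open.

Behind these proposals lies a question that does not seem to have been raised: *can passing from a strictly convex objective to its KGD create traps?* There are two reasons to expect not. On $\mathbb R^d$, if $J$ has a positive definite Hessian, then every critical point of $|\nabla J|^2$ minimises $J$. For linear $\mathcal L$, KGD is the kernel Stein discrepancy (KSD), which is convex in $Q$, and (2) is the consistent Stein points algorithm of Chen et al. (2018). However, the norm in which KGD measures the gradient itself depends on $Q$, and the answer turns out to be yes.

Our results are organised as follows.

- Section 2 defines a *spurious valley*: a separate piece of a sublevel set of KGD, which no descent path can leave.
- Section 3 gives two counterexamples. In the first, (2) is run from scratch, enters a valley and stays there. In the second, an arbitrarily weak interaction creates a valley containing a density arbitrarily close to that of $P$.
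- Section 4 proves convergence of (2) when the interaction is weak and as smooth as the kernel's Hilbert space. Together with Section 3, this identifies the exact smoothness threshold.

Section 5 discusses related work and limitations. All proofs are in Appendix A.

## 2 Methods

We fix the setting in Section 2.1 and define valleys in Section 2.2.

### 2.1 Set-Up and Notation

**Functions and measures.** Write $Qf=\int f\,\mathrm dQ$, also for signed $Q$ and Hilbert-valued $f$. For integer $r$, $C^r$ denotes the functions whose derivatives of order at most $r$ are bounded and uniformly continuous. For other $r$ it denotes the Hölder space. The $L^2$-Sobolev spaces are denoted $H^s$. Fix $c_0>0$ and put $\langle x\rangle=(c_0^2+|x|^2)^{1/2}$.

**Objectives.** We consider pairwise interaction energies. These include mean field networks with squared loss and predictively oriented posteriors with kernel scores, under suitable boundedness conditions.

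**Assumption 1.** $Q_0$ has a positive density $q_0$ whose score $b_0=\nabla\log q_0$ is Lipschitz and satisfies $-x\cdot b_0(x)\ge c_1|x|^2-c_2$, with $c_1>0$. The loss is convex and has the form $\mathcal L(Q)=\frac12\iint w\,\mathrm dQ\,\mathrm dQ$, where $w\in C^1(\mathbb R^{2d})$ is symmetric.

Put $WQ(x)=\int w(x,x')\,\mathrm dQ(x')$ and $b_Q=b_0-\nabla WQ$. By Proposition 6 of Chazal et al. (2025), (1) has a unique minimiser $P$, and its density is the unique solution of $p\propto q_0e^{-WP}$.

**Kernels.** We use the two families considered in that paper.

**Assumption 2.** The function $\ell$ is real, positive definite and twice continuously differentiable, with spectral density bounded away from zero on compact sets. With $a(x)=\langle x\rangle^\tau$, the kernel is of one of two types:

- (T) *translation-invariant:* $\tau=0$ and $k(x,x')=\ell(x-x')$;
- (R) *recommended:* $\tau\ge0$ and $k(x,x')=a(x)\Big\{\ell(x-x')+\dfrac{c_0^2+x\cdot x'}{\langle x\rangle\langle x'\rangle}\Big\}a(x')$.

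Gaussian, inverse multiquadric and twice differentiable Matérn functions $\ell$ are all allowed.

**The discrepancy.** Let $\mathcal H$ be the space of vector fields with components in the reproducing kernel Hilbert space (RKHS) of $k$. The norms of both spaces are denoted $\|\cdot\|$. Write $k_x=k(x,\cdot)$ and let $\nabla k_x\in\mathcal H$ be its gradient in $x$. All distributions below have a finite moment of order $\tau+1$. Then
$$\mathrm{KGD}(Q)=\|D_Q\|,\qquad D_Q=\int\{b_Q(x)k_x+\nabla k_x\}\,\mathrm dQ(x),\qquad \langle D_Q,v\rangle=Q(b_Q\cdot v+\nabla\cdot v).$$
Integration by parts gives $D_P=0$. In case (R), $\mathrm{KGD}(Q_j)\to0$ implies $Q_j\to P$ weakly (Chazal et al., 2025, Theorem 3).

### 2.2 Spurious Valleys

The following adapts a notion from the study of neural network landscapes (Venturi et al., 2019).

**Definition 1 (Spurious valley).** A non-empty set $\mathcal V$ is a *spurious valley* if $\inf_{\mathcal V}\mathrm{KGD}>0$ and, for some $B$, $\mathcal V$ is a relatively open and closed subset of $\{Q:\mathrm{KGD}(Q)<B\}$ in the weak topology.

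A weakly continuous path that starts in $\mathcal V$ and does not increase KGD stays in $\mathcal V$. This is so whether the path moves particles, reweights them or grows new ones from zero weight. Linear losses have no spurious valleys, because then $\mathrm{KGD}((1-t)Q+tP)=(1-t)\mathrm{KGD}(Q)$.

**Definition 2 (Greedy sequences).** A sequence $(x_n)$ is *greedy* if (2) holds for all $n\ge1$. It is a *greedy extension* of $x_1,\dots,x_j$ if (2) holds for all $n>j$.

The minimum in (2) is attained, since the function minimised is continuous and coercive by Lemma 1(i). A greedy step has a prescribed size and may increase KGD, so a valley does not automatically confine it.

## 3 Counterexamples

Both constructions use a loss of the form
$$\mathcal L(Q)=\lambda\Big\{Qu+\tfrac12(Q\phi-y)^2\Big\},\qquad u,\phi\in C_c^\infty(\mathbb R^d),\quad\lambda,y>0.\tag{3}$$
In each, KGD is large on the hyperplane $\{Q\phi=y\}$. The target lies on one side of this hyperplane and the valley on the other.

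### 3.1 Inconsistency of Extensible Sampling

**Theorem 1 (Extensible sampling is inconsistent).** *Let $d\ge1$ and let $k$ satisfy Assumption 2. There exist a non-negative $\phi\in C_c^\infty(\mathbb R^d)$ vanishing near the origin, and positive constants $y,\lambda_0,n_0$, with the following properties. For every $\lambda\ge\lambda_0$, with*
$$Q_0=\mathcal N(0,\lambda^{-1}I_d),\qquad\mathcal L(Q)=\tfrac\lambda2(Q\phi-y)^2,$$

1. *$P$ is strongly log-concave, $P\phi<y$, and $\int|x|^2\,\mathrm dP\le2d/\lambda$;*
2. *there is a spurious valley $\mathcal V\subset\{Q:Q\phi>2y\}$ such that every greedy sequence has $Q_n\in\mathcal V$ for all $n\ge n_0$.*

See Appendix A.3 for the proof. The objective is that of a mean field neural network with one datum, weight decay and temperature $1/\lambda$. A fixed fraction of the greedy points lies in a set whose probability under $P$ tends to zero as $\lambda\to\infty$.

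The function $\phi$ consists of ring-shaped bumps. When $Q\phi>y$, the bumps repel particles. Particles on their outer slopes are then held against the pull of the prior by a force that they themselves generate. Adding points near the origin, where $P$ lives, weakens this force and makes KGD large.

### 3.2 Arbitrarily Weak Interactions

Theorem 1 uses a strong interaction. In dimension at least two, valleys also appear under arbitrarily small perturbations of a standard Gaussian target.

**Theorem 2 (Weak interactions create valleys).** *Let $d\ge2$ and $Q_0=\mathcal N(0,I_d)$. Let $k$ satisfy Assumption 2, with $\mathcal H\subset H^s_{\mathrm{loc}}$ for an integer $s\ge1$. For all $0<r<s$ and $\varepsilon>0$, there is a loss (3) with $\|w\|_{C^r}\le\varepsilon$ such that:*

1. *there is a spurious valley $\mathcal V$, whose weak closure excludes $P$, containing a distribution $Q_*$ with a smooth density and $\sup|\mathrm dQ_*/\mathrm dP-1|\le\varepsilon$;*
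2. *if $X_1,X_2,\dots$ are independent draws from $Q_*$, then almost surely, for all large $j$, every greedy extension of $X_1,\dots,X_j$ has $Q_n\in\mathcal V$ for all $n\ge j$.*

See Appendix A.4 for the proof. KGD descent from $X_1,\dots,X_j$ is trapped too, so its error does not vanish as the number of particles grows. If $\ell$ is infinitely differentiable, every $s$ is allowed.

The obstruction is circulation. Testing $D_Q$ against a rotation field removes the prior and entropy terms exactly. For a feature of angular frequency $N$, what remains is a barrier of height $\lambda N$. The kernel charges only $N^{1-s}$ for a density that oscillates at the same frequency. A valley therefore forms once $\lambda$ exceeds a constant multiple of $N^{-s}$.

## 4 Theoretical Guarantees

We now show that the restriction $r<s$ in Theorem 2 is exact.

**Assumption 3.** The kernel is of type (R) with $\tau>d/2$. The spectral density of $\ell$ is proportional to $(\varkappa^2+|\xi|^2)^{-s}$, where $\varkappa>0$ and $s>d/2+1$ is an integer. The derivatives of $b_0$ of orders $1,\dots,s$ are bounded and continuous.

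Thus $\ell$ is a Matérn kernel with RKHS $H^s$, and $\mathcal H\subset H^s_{\rm loc}$.

**Theorem 3 (Convergence for smooth interactions).** *Let Assumptions 1–3 hold with $w\in C^s$. There is $\eta\in(0,\infty]$ such that:*

1. *if $\mathrm{KGD}(Q)\le\eta$, then $\mathrm{KGD}((1-t)Q+tP)\le(1-\frac34t)\,\mathrm{KGD}(Q)$ for $t\in[0,1]$, so $Q$ lies in no spurious valley;*
2. *every greedy extension satisfies either $\mathrm{KGD}(Q_n)=O(n^{-1/2})$, or $\mathrm{KGD}(Q_n)>\eta$ for all large $n$.*

*Moreover, there is $\varepsilon_0>0$, depending only on $k$ and $Q_0$, such that one may take $\eta=\infty$ whenever $\|w\|_{C^s}\le\varepsilon_0$.*

See Appendix A.5 for the proof. Apart from its last sentence, the theorem allows any interaction strength. Theorem 1 shows that the second alternative in part 2 does occur. Combining Theorems 2 and 3 gives the threshold.

**Corollary 1 (Smoothness threshold).** *Let $d\ge2$, $Q_0=\mathcal N(0,I_d)$ and $r\ge1$, and let $k$ be as in Assumption 3. The following are equivalent:*

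- *(a) $r\ge s$;*
- *(b) no convex loss with sufficiently small $\|w\|_{C^r}$ has a spurious valley;*
- *(c) for every convex loss with sufficiently small $\|w\|_{C^r}$, every greedy extension satisfies $Q_n\to P$ weakly.*

*If instead $k$ satisfies Assumption 2 with $\ell$ Gaussian or inverse multiquadric, then (b) and (c) fail for every $r$.*

## 5 Discussion

Our results leave intact the use of KGD as a certificate: for the recommended kernels, a vanishing KGD still implies convergence. What can fail is the attempt to reach a small KGD by descent.

**Related Work.** For linear losses, Chen et al. (2018) proved the rate $O(\sqrt{\log n/n})$ for (2). We know of no earlier convergence or non-convergence theorem for (2) with a nonlinear loss.

Known pathologies of KSD include stalled particle flows (Korba et al., 2021), insensitivity to mixture weights (Wenliang and Kanagawa, 2020) and concentration of finite samples near saddle points (Bénard et al., 2023). Logarajah et al. (2026) study finite-particle landscapes of the maximum mean discrepancy. In all these settings the discrepancy is convex in the measure, so valleys in the sense of Definition 1 cannot occur. The valleys also do not reflect a difficulty in (1) itself, since mean field Langevin dynamics converges exponentially for convex losses under a log-Sobolev condition (Chizat, 2022; Nitanda et al., 2022).

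Several of our tools have precedents. Comparing a greedy step with a random one is the Maurey–Jones argument (Jones, 1992). The moment bound in Lemma 1 follows the idea of Kanagawa et al. (2025). Conditions of Sard type are familiar in stochastic approximation (Benaïm, 1999), and Lemma 3 proves one for the losses (3). For linear losses on the torus, Chizat et al. (2026) compare KSD with a negative Sobolev norm. Lemma 4 is a version of their lower bound on $\mathbb R^d$ that includes the interaction.

**Opportunities and Limitations.** The counterexamples are designed, and do not show how common valleys are in applications. Theorem 1 uses a target that is narrow relative to the kernel, while Theorem 2 uses a chosen initial distribution. We do not know whether a greedy sequence started from scratch can fail under arbitrarily weak interactions, and we have not determined the threshold for $d=1$. The constants in Theorem 3 come from compactness and are not explicit. Within these limits, the results favour Matérn kernels no smoother than the loss when KGD is to be minimised.

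## A Proofs of Theoretical Results

### A.1 Preliminary Results

Let $\mathcal F$ be the space of real Schwartz functions with compactly supported Fourier transform.

**Lemma 1 (Properties of the kernel).** *Under Assumption 2:*

*(i) The maps $x\mapsto k_x$ and $x\mapsto\nabla k_x$ are norm-continuous, with $\|k_x\|\asymp a(x)$ and $\|\nabla k_x\|\lesssim a(x)$.*

*(ii) $\mathcal H$ contains $(a\mathcal F)^d$, and $a\mathcal F$ is dense in Schwartz space. The functions $k_x$ at distinct points are linearly independent. The field $v_0:=\nabla k_0$ is non-zero and satisfies $v_0(0)=0$.*

*(iii) In case (R), suppose $-x\cdot b_Q(x)\ge\lambda(c_1|x|^2-c_2)$ with $\lambda\ge1$. Then $Q\langle\cdot\rangle^{\tau+1}\le C(1+\mathrm{KGD}(Q)/\lambda)$, where $C$ depends only on $k,c_1,c_2$.*

*Proof.* Part (i) follows from the continuity of $k$ and $\nabla_1\cdot\nabla_2k$ and from their values on the diagonal.

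For (ii), the lower bound on the spectral density places $\mathcal F$ in the RKHS of $\ell$. The space $\mathcal F$ is dense in Schwartz space, on which multiplication by $a$ is an automorphism. Density gives the linear independence and $v_0\ne0$. Since $x\mapsto k(x,0)$ is even, $v_0(0)=0$.

For (iii), the linear part of $k$ puts $v(x)=a(x)x/\langle x\rangle$ in $\mathcal H$. This field satisfies $-(b_Q\cdot v+\nabla\cdot v)\ge\lambda(\frac{c_1}2\langle x\rangle^{\tau+1}-C)$. Integrate against $Q$. ∎

We will twice compare a greedy step with a random one. Let $x\sim R$, $\zeta=\delta_x-R$ and $\bar Q=(1-t)Q+tR$, so that $(1-t)Q+t\delta_x=\bar Q+t\zeta$. If $E$ is an $\mathcal H$-valued quadratic polynomial in the measure, then $E(\bar Q+t\zeta)=E(\bar Q)+tY+t^2Z$, where $Y$ is linear in $\zeta$ and hence centred. Thus, for $t\in[0,1]$,
$$\mathbb E\|E((1-t)Q+t\delta_x)\|^2\le(1+t^2)\|E(\bar Q)\|^2+t^2\,\mathbb E\{2\|Y\|^2+3\|Z\|^2\}.\tag{4}$$

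### A.2 Barriers and Invariant Levels

In this section the loss is (3) and $Q_0$ is Gaussian. Let $\rho_m$ be the distribution with density proportional to $q_0\exp\{-\lambda u-\lambda(m-y)\phi\}$. Then $b_Q=\nabla\log\rho_{Q\phi}$ and $P=\rho_{P\phi}$.

**Lemma 2 (A barrier gives a valley).** *Suppose that $\rho_y\phi<y$ and that, for some $y'>y$ and $B>0$,*
$$\mathrm{KGD}(Q)\ge\lambda B\quad\text{whenever }y\le Q\phi\le y'.\tag{5}$$
*Then $P\phi<y$. The set $\mathcal V=\{Q:Q\phi>y,\ \mathrm{KGD}(Q)<\lambda B\}$ lies in $\{Q\phi>y'\}$ and, if non-empty, is a spurious valley.*

*Proof.* The derivative of $m\mapsto\rho_m\phi$ is $-\lambda\mathrm{Var}_{\rho_m}(\phi)\le0$. So $\rho_m\phi<y$ for all $m\ge y$, which forces $P\phi<y$. The map $Q\mapsto Q\phi$ is weakly continuous and omits $[y,y']$ on the sublevel set. Hence $\mathcal V$ is relatively open and closed.

Suppose $Q_j\in\mathcal V$ and $\mathrm{KGD}(Q_j)\to0$. Along a subsequence, $Q_j$ converges vaguely to a sub-probability measure $\mu$, with $m:=\mu\phi\ge y$. Then $\mu(\nabla\log\rho_m\cdot v+\nabla\cdot v)=0$ for $v\in(a\mathcal F)^d$, and by density for all Schwartz fields. Hence $\nabla(\mu/\rho_m)=0$, so $\mu=\vartheta\rho_m$ with $\vartheta\in[0,1]$. As $y>0$, this gives $m=\vartheta\rho_m\phi<y$, a contradiction. ∎

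Small increases of KGD could in principle accumulate and carry a greedy sequence over the barrier. The next lemma excludes this. Put $\gamma(x)=\nabla\phi(x)k_x$. For $\sigma:\mathbb R^d\to\mathcal H$ and finitely supported $Q$, define
$$E_\sigma(Q)=Q\sigma-(Q\phi-y)\,Q\gamma .$$
Then $D_Q=\lambda E_{\sigma_\lambda}(Q)$, where $\sigma_\lambda(x)=\lambda^{-1}\{b_0(x)k_x+\nabla k_x\}-\nabla u(x)k_x$.

**Lemma 3 (Almost every level is invariant).** *Fix $\sigma$, $\phi$ and $y$. For almost every $L>0$ there are a finite set $X\subset\mathbb R^d$ and $\delta,t_0>0$ with the following property. If a map $\tilde\sigma$ and a finitely supported $Q$ satisfy*
$$\max_X\|\tilde\sigma-\sigma\|\le\delta,\qquad\|Q(\tilde\sigma-\sigma)\|\le\delta,\qquad\|E_{\tilde\sigma}(Q)\|\le L,$$
*then $\min_{x\in X}\|E_{\tilde\sigma}((1-t)Q+t\delta_x)\|\le L$ for all $0<t\le t_0$.*

*Proof.* It suffices to treat $L<M$ for an arbitrary $M$. Let $\mathcal Z\subset\mathbb R\times\mathcal H\times\mathbb R$ be the closure of the set of triples $(Q\phi,Q\gamma,\|E_\sigma(Q)\|)$, with $Q$ finitely supported and $\|E_\sigma(Q)\|\le M$. The range of $\gamma$ is compact, and so is its closed convex hull. Hence $\mathcal Z$ is compact.

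*Critical values are negligible.* Call $(m,\xi,e)\in\mathcal Z$ *critical*, with value $e$, if
$$e\le e'+|m-m'|\,\|\xi-\xi'\|\quad\text{for all }(m',\xi',e')\in\mathcal Z .$$
The critical set is compact, and any two of its points satisfy $|e-e'|\le|m-m'|\|\xi-\xi'\|$. In particular, $e=f(m)$ on this set for a single function $f$.

Given $\epsilon>0$, cover the critical set by finitely many compact subsets on which $\xi$ has diameter at most $\epsilon$. Their projections cover the domain of $f$, and $f$ is $\epsilon$-Lipschitz on each projection. After the projections are made disjoint, their total length is at most $2\|\phi\|_\infty$. So the critical values have outer measure at most $2\epsilon\|\phi\|_\infty$ for every $\epsilon$, and form a null set.

*Descent at other levels.* Let $L<M$ not be a critical value. For each $(m,\xi,e)\in\mathcal Z$ with $e\le L$, some point of $\mathcal Z$ satisfies $e'+|m-m'|\|\xi-\xi'\|<L$. If $e<L$, the triple itself will do. By density, this point can be taken to come from a finitely supported distribution.

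By compactness, there are finitely many such distributions $R_i$ and some $0<\delta<\min(L,M-L)$ with the following property: every triple with $e\le L+\delta$ satisfies
$$\|E_\sigma(R_i)\|+|m-R_i\phi|\,\|\xi-R_i\gamma\|\le L-2\delta\quad\text{for some }i .$$
Let $X$ be the union of their supports.

Given $\tilde\sigma$ and $Q$ as in the statement, we have $\|E_\sigma(Q)\|\le L+\delta$. Take the corresponding $R=R_i$. The identity
$$E_{\tilde\sigma}(\bar Q)=(1-t)E_{\tilde\sigma}(Q)+tE_{\tilde\sigma}(R)+t(1-t)(Q\phi-R\phi)(Q\gamma-R\gamma)$$
gives $\|E_{\tilde\sigma}(\bar Q)\|\le L-t\delta$. In (4) we have
$$Y=\zeta\tilde\sigma-(\bar Q\phi-y)\,\zeta\gamma-(\zeta\phi)\,\bar Q\gamma,\qquad Z=-(\zeta\phi)(\zeta\gamma),$$
and both are bounded uniformly in $Q$ and $\tilde\sigma$. So the right side of (4) is at most $(L-t\delta)^2+Ct^2$, which is at most $L^2$ for small $t$. ∎

We use the lemmas together as follows. Suppose that (5) holds and $L<B$. Suppose also that Lemma 3 applies, with $\tilde\sigma=\sigma_\lambda$, to every finitely supported $Q$ with $\mathrm{KGD}(Q)\le\lambda L$. For $n\ge\max\{1/t_0,\ 2\|\phi\|_\infty/(y'-y)\}$, a greedy step then preserves the property
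$$\mathrm{KGD}(Q_n)\le\lambda L\quad\text{and}\quad Q_n\phi>y.\tag{6}$$
Indeed, Lemma 3 preserves the first inequality. By (5) we have $Q_n\phi>y'$, and one step changes $Q_n\phi$ by less than $y'-y$.

### A.3 Proof of Theorem 1

**Step 1: a profitable point away from the origin.** Since $\nabla\cdot v_0(0)=\|v_0\|^2>0$, the divergence theorem on a small ball gives $z\ne0$ with $z\cdot v_0(z)>0$. Choose $\beta\in\mathbb R$ so that
$$\langle v_0,\beta zk_z+\nabla k_z\rangle=\beta z\cdot v_0(z)+\nabla\cdot v_0(z)<0 .$$
Then there are an integer $n_1\ge2$ and a non-degenerate compact segment $\Sigma$ of the open ray through $z$ such that
$$\max_{z\in\Sigma}\Big\|\frac{n_1-1}{n_1}v_0+\frac1{n_1}(\beta zk_z+\nabla k_z)\Big\|<\|v_0\|.\tag{7}$$

**Step 2: the loss.** Let $I=\{|z|^2/2:z\in\Sigma\}$. Choose three non-negative functions in $C_c^\infty((0,\infty))$.

- $\varphi_1$ is supported in $I$, with $\min\varphi_1\varphi_1'<-2n_1$. Put $M_0=1/\|\varphi_1'\|_\infty$ and $M_1=\|\varphi_1\|_\infty$, so $M_0<M_1$.
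- $\varphi_2$ is supported strictly to the right of $I$ and satisfies $\varphi_2\varphi_2'\ge-1$. Equality holds on an interval on which $\varphi_2$ takes every value in $[M_0,M_1]$.
- $\varphi_3\le1$ equals one near the support of $\varphi_2$ and vanishes near $I$.

To obtain $\varphi_2$, start from $t\mapsto\sqrt{2(T-t)}$ with $T$ large. To the left of the required interval, multiply by an increasing cut-off. To its right, raise the slope of $\varphi_2^2/2$ from $-1$ to $0$ while $\varphi_2$ is still positive, and then multiply by a slowly decreasing cut-off.

Set $\varphi=\varphi_1+\varphi_2+y\varphi_3$ and $\phi(x)=\varphi(|x|^2/2)$, with $y>0$ so small that
$$y\|\varphi'\|_\infty\le\tfrac12,\qquad y\sup_x\|\nabla^2\phi(x)\|_{\rm op}\le\tfrac12.\tag{8}$$
Then $b_Q=-\lambda F_{Q\phi}$, where $F_m(x)=x\{1+(m-y)\varphi'(|x|^2/2)\}$.

Call a finitely supported $Q$ *balanced* if $F_{Q\phi}$ vanishes on its support. We claim that a balanced $Q$, with $m=Q\phi$, has two properties:

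- (B1) if $Q\ne\delta_0$, then $m>2y$;
- (B2) there is $z$ with $\phi(z)=m$ and $F_m(z)=0$.

At a non-zero atom we have $(m-y)\varphi'=-1$. By (8), $|m-y|\ge2y$, and (B1) follows because $m\ge0$.

For (B2), take $z=0$ if $Q=\delta_0$. Otherwise, pick an atom $x$ with $\phi(x)\ge m$ and put $t=|x|^2/2$, so that $(m-y)\varphi'(t)=-1$. If $t\in I$, then $m-y\in[M_0,M_1]$, and we choose $z$ with $\varphi_2=m-y$ and $\varphi_2\varphi_2'=-1$ at $|z|^2/2$. If $t\notin I$, then $\varphi_2(t)\ge m-y>0$ and
$$-1\le\varphi_2(t)\varphi_2'(t)=-\varphi_2(t)/(m-y).$$
So $\varphi_2(t)=m-y$, and $z=x$ works.

**Step 3: the target and the barrier.** Choose $f\in\mathcal F$ with $|x|^2af^2\ge\phi$, and put $v=xaf^2\in\mathcal H$. If $m=Q\phi\in[y,2y]$, then (8) gives $F_m\cdot v\ge\phi/2$. Therefore
$$-\langle D_Q,v\rangle\ge\lambda y/2-\|\nabla\cdot v\|_\infty .$$
For large $\lambda$, (5) thus holds with $y'=2y$ and $B=y/(4\|v\|)$. Also $\rho_y\phi=Q_0\phi<y$ for large $\lambda$, so Lemma 2 applies.

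Since $0\le P\phi<y$, (8) gives $-\nabla^2\log p\succeq\frac\lambda2I_d$ and $-x\cdot b_P\ge\frac\lambda2|x|^2$. The identity $P(x\cdot b_P)=-d$ completes the proof of part 1.

**Step 4: the first points are asymptotically balanced.** Take any sequence $\lambda\to\infty$ and any greedy sequence for each $\lambda$. We show by induction on $n$ that, along a subsequence:

- $\mathrm{KGD}(Q_n)=o(\lambda)$;
- $x_i\to\bar x_i$ for $i\le n$;
- $\bar Q_n=\frac1n\sum_{i\le n}\delta_{\bar x_i}$ is balanced.

As a candidate for $x_n$, use $0$ if $n=1$, and otherwise the point $z$ given by (B2) for $\bar Q_{n-1}$. Adding $z$ does not change the limiting mean of $\phi$, so the candidate has KGD equal to $o(\lambda)$. The greedy choice is at least as good. Hence
$$\sum_{i\le n}\{-F_{Q_n\phi}(x_i)k_{x_i}+\lambda^{-1}\nabla k_{x_i}\}\to0 .$$
The first $n-1$ terms are bounded. The last has norm at least $c\,a(x_n)(|x_n|-C)$, so $x_n$ is bounded. Passing to a further subsequence gives $\sum_iF_{\bar Q_n\phi}(\bar x_i)k_{\bar x_i}=0$. By linear independence, $\bar Q_n$ is balanced.

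**Step 5: the sequence leaves the origin.** Suppose that $\bar x_1=\dots=\bar x_{n_1}=0$. For large $\lambda$, the first $n_1$ points lie in an open ball on which $\phi$ vanishes. Thus
$$nD_{Q_n}=\sum_{i\le n}(-\lambda x_ik_{x_i}+\nabla k_{x_i}),\qquad n\le n_1 .$$
Comparison with the candidate $0$ gives $\|D_{Q_n}\|\le\|v_0\|$, by induction on $n$. So each $\lambda x_i$ is bounded, and every limit point of $D_{Q_n}$ has the form $v_0+\alpha k_0$ with $\alpha\in\mathbb R^d$. These two terms are orthogonal, because $v_0(0)=0$. The norm bound forces $\alpha=0$, so $D_{Q_n}\to v_0$ for each $n\le n_1$.

The function $1+(\varphi/n_1-y)\varphi'$ equals $1$ at the ends of $I$ and is less than $-\frac12$ somewhere inside. For large $\lambda$, it therefore equals $-\beta/\lambda$ at $|z|^2/2$ for some $z\in\Sigma$. Use this $z$ as a candidate at step $n_1$. Its score is $\beta z$. The scores of the earlier points do not change, since $\nabla\phi$ vanishes there. By (7), $\limsup\|D_{Q_{n_1}}\|<\|v_0\|$, a contradiction.

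So some $\bar x_i$ with $i\le n_1$ is non-zero, and (B1) gives $\bar Q_n\phi>2y$ for every $n\ge n_1$. The sequences in Step 4 were arbitrary. It follows that, for each fixed $n\ge n_1$ and $L>0$, property (6) holds for all greedy sequences once $\lambda$ is large enough.

**Step 6: the sequence stays in the valley.** Apply Lemma 3 to $\sigma(x)=-xk_x$ and choose an admissible $L<B$. The resulting $X,\delta,t_0$ do not depend on $\lambda$. Fix an integer
$$n_0\ge\max\{n_1,\ 1/t_0,\ 2\|\phi\|_\infty/y\}.$$
We have $\sigma_\lambda(x)-\sigma(x)=\lambda^{-1}\nabla k_x$. On $\{\mathrm{KGD}\le\lambda L\}$, the integral $Qa$ is bounded uniformly in $\lambda\ge1$. This is trivial in case (T) and follows from Lemma 1(iii) in case (R). So the hypotheses of Lemma 3 hold for large $\lambda$. By Step 5, (6) holds at $n_0$ for large $\lambda$, and therefore at every $n\ge n_0$. ∎

### A.4 Proof of Theorem 2

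Let $\theta$ be the polar angle in the first two coordinates, and let $Jx=(-x_2,x_1,0,\dots,0)$, so that $Jx\cdot\nabla=\partial_\theta$. Fix a non-zero $g\in C_c^\infty$ that is independent of $\theta$, vanishes near $\{x_1=x_2=0\}$, and satisfies $0\le g\le\min(1,\varepsilon/2)$. For an integer $N\ge1$, take the loss (3) with
$$\phi=g\cos N\theta,\qquad\psi=g\sin N\theta,\qquad y=Q_0(g^2)/8,\qquad u=y\psi .$$
The constants $c$ and $C$ below do not depend on $N$ or $\lambda$. Since $\phi e^{-\lambda y\psi}$ is a $\theta$-derivative, $\rho_y\phi=0<y$.

**The barrier.** Choose $\omega\in a\mathcal F$ with $|\omega-1|\le y/2$ on the support of $g$. Averaging over rotations, we may assume $\partial_\theta\omega=0$. The field $v=\omega Jx$ lies in $\mathcal H$ and satisfies $\nabla\cdot v=0=x\cdot v$. Hence, for every $Q$,
$$-\langle D_Q,v\rangle=\lambda N\{y\,Q(\omega\phi)-(Q\phi-y)\,Q(\omega\psi)\}.$$
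If $y\le Q\phi\le y':=y+y^2/8$, then $Q(\omega\phi)\ge y/2$ and $|Q(\omega\psi)|\le2$. The right side is then at least $\lambda Ny^2/4$. So (5) holds with $B=cN$, where $c=y^2/(4\|v\|)$.

**A distribution behind the barrier.** Put $h=\phi+\psi$ and $Q_*=(1+h/2)Q_0$. This is a probability distribution, because $|h|\le\sqrt2$ and $Q_0h=0$. It has $Q_*\phi=Q_0(g^2)/4=2y$, so $b_{Q_*}=-x-\lambda y\nabla h$.

Now let $v$ be any field in the unit ball of $\mathcal H$, and write $\mathcal Sv=\nabla\cdot v-x\cdot v$. Using $(1+h/2)\nabla h=\nabla(h+h^2/4)$, Gaussian integration by parts gives
$$\langle D_{Q_*},v\rangle=\tfrac12Q_0(h\,\mathcal Sv)+\lambda y\,Q_0\big((h+h^2/4)\,\mathcal Sv\big).$$
By the closed graph theorem, $\mathcal Sv$ is bounded in $H^{s-1}$ on a ball containing the support of $g$, uniformly in $v$. The second term is therefore $O(\lambda)$. Integrating by parts $s-1$ times in $\theta$ shows that the first is $O(N^{1-s})$. Thus
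$$\mathrm{KGD}(Q_*)\le C(N^{1-s}+\lambda).$$

Take $\lambda=(4C/c)N^{-s}$ and $N\ge4C/c$. Then $\mathrm{KGD}(Q_*)\le\lambda B/2$. By Lemma 2, $Q_*$ lies in a spurious valley $\mathcal V$, which the test function $\phi$ separates from $P$. The interaction is
$$w(x,x')=\lambda\{y\psi(x)+y\psi(x')+(\phi(x)-y)(\phi(x')-y)\},$$
so $\|w\|_{C^r}\lesssim\lambda N^r\lesssim N^{r-s}\to0$ as $N\to\infty$. In particular, $\mathrm dP/\mathrm dQ_0\to1$ uniformly. Since $|h/2|\le\varepsilon/2$, part 1 holds for large $N$.

**Greedy extensions.** Apply Lemma 3 with $\sigma=\tilde\sigma=\sigma_\lambda$ and an admissible $L\in(B/2,B)$. By the strong law of large numbers in $\mathcal H$, the empirical measures $Q_j$ of the $X_i$ satisfy $Q_j\phi\to2y$ and $D_{Q_j}\to D_{Q_*}$ almost surely. So (6) holds for all large $j$, and greedy steps preserve it. ∎

### A.5 Proof of Theorem 3

For signed measures $\chi,\nu$ with finite moments of order $\tau+1$, define
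$$\Gamma(\chi,\nu)=\int\nabla W\chi(x)\,k_x\,\mathrm d\nu(x),\qquad A\chi=\int\{b_P(x)k_x+\nabla k_x\}\,\mathrm d\chi(x)-\Gamma(\chi,P).$$
Since $D_P=0$,
$$D_Q=A\chi-\Gamma(\chi,\chi),\qquad\chi=Q-P.\tag{9}$$
We first bound the linear term from below, and then show that it dominates the quadratic term.

Give $H^s$ the RKHS norm of $\ell$. Its square has the form $\sum_{|\alpha|\le s}c_\alpha\|\partial^\alpha f\|_{L^2}^2$ with $c_\alpha>0$. Let $\|\cdot\|_{-s}$ be the dual norm, and put
$$[\chi]=\|a\chi\|_{H^{1-s}},\qquad|D|_*=\sup_{\|f\|_{H^s}\le1}\langle D,af\rangle\le\|D\| .$$
The first quantity is finite because $s-1>d/2$. Because $\tau>d/2$, we have $1/a\in H^{s-1}$. Consequently $|\chi f|\lesssim\|f/a\|_{H^{s-1}}[\chi]\lesssim\|f\|_{C^{s-1}}[\chi]$, and
$$\|\nabla W\chi\|_\infty\lesssim\|w\|_{C^s}[\chi],\qquad\|\Gamma(\chi,\nu)\|\lesssim\|\nabla W\chi\|_\infty\,|\nu|(a).\tag{10}$$
We also use the fact that $C^j$ functions are multipliers of $H^{\pm j}$ for integer $j\ge0$.

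**Lemma 4 (Coercivity of the linearisation).** *There is $C$, depending on $k$, $Q_0$ and $w$, such that $[\chi]\le C|A\chi|_*$ for all $\chi$ of total mass zero.*

*Proof.* Put $\mu=a\chi$ and $h=\nabla\log a-\nabla WP\in C^{s-1}$. Then
$$|A\chi|_*=\|b_0\mu-\nabla\mu+h\mu-ap\nabla W\chi\|_{-s}.\tag{11}$$

*An energy estimate.* Let $U=\ell*\mu$. Both $\ell$ and $x_i\ell$ lie in $H^{s+1}$, and $\mu$ has a first moment. Hence $U$ and $x_iU$ lie in $H^{s+1}$, and
$$\langle\nabla\mu,b_0\mu\rangle_{-s}=\mu(b_0\cdot\nabla U)=\langle U,b_0\cdot\nabla U\rangle_{H^s}.$$
Expand the right side by Leibniz's rule. The terms in which $b_0$ is not differentiated are multiples of
$$\int\partial^\alpha U\;b_0\cdot\nabla\partial^\alpha U=-\tfrac12\int(\nabla\cdot b_0)(\partial^\alpha U)^2 .$$
The other terms involve only bounded derivatives of $b_0$ and derivatives of $U$ of order at most $s$. So the total is $O(\|U\|_{H^s}^2)=O(\|\mu\|_{-s}^2)$, which gives
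$$\|b_0\mu\|_{-s}+\|\nabla\mu\|_{-s}\lesssim\|b_0\mu-\nabla\mu\|_{-s}+\|\mu\|_{-s}.\tag{12}$$

*Compactness.* Suppose the lemma fails. Then there are $\chi_j$ of mass zero with $[\chi_j]=1$ and $|A\chi_j|_*\to0$. Put $\mu_j=a\chi_j$. By (10)–(12), $b_0\mu_j$ is bounded in $H^{-s}$.

Let $\vartheta_R$ be a standard cut-off equal to one on $\{|x|\le R\}$. For large $R$, the field $(1-\vartheta_R)b_0/|b_0|^2$ has $C^s$ norm $O(1/R)$. Thus $\|(1-\vartheta_R)\mu_j\|_{-s}=O(1/R)$, uniformly in $j$. By Rellich's theorem, a subsequence converges to some $\mu$, strongly in $H^{-s}$ and weakly in $H^{1-s}$.

*The limit vanishes.* Put $\chi=\mu/a$, acting on $C^{s-1}$ by $\chi f=\mu(f/a)$. Then $\chi_jf\to\chi f$ for each $f\in C^{s-1}$. In particular $\chi1=0$. Also, $W\chi_j$ and $\nabla W\chi_j$ converge boundedly and pointwise to $V:=W\chi$ and its weak gradient.

Test $A\chi_j$ against $f/p$, where $f$ is a smooth compactly supported field. This is allowed because $p$ is positive and $s$ times continuously differentiable. In the limit,
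$$\chi\big((\nabla\cdot f)/p\big)=\int\nabla V\cdot f\,\mathrm dx .$$
Hence $\chi/p+V$ is constant. Since $\chi1=0$, it follows that $\chi=(PV-V)P$, a finite signed measure. Convexity of $\mathcal L$ now gives
$$0\le\iint w\,\mathrm d\chi\,\mathrm d\chi=\chi V=-\mathrm{Var}_P(V),$$
so $\chi=0$.

*Contradiction.* We now have $\mu_j\to0$ in $H^{-s}$. Since $p$ has Gaussian tails, dominated convergence gives $ap\nabla W\chi_j\to0$ in $L^2$. For a mollification $h_\epsilon$ of $h$,
$$\|h\mu_j\|_{-s}\lesssim\|h-h_\epsilon\|_{C^{s-1}}+\|h_\epsilon\|_{C^s}\|\mu_j\|_{-s}.$$
Letting $j\to\infty$ and then $\epsilon\to0$ shows that $h\mu_j\to0$ in $H^{-s}$. By (11) and (12), $\nabla\mu_j\to0$ in $H^{-s}$. Therefore $[\chi_j]\asymp\|\mu_j\|_{-s}+\|\nabla\mu_j\|_{-s}\to0$, a contradiction. ∎

*Proof of Theorem 3.* We find $\eta$ such that, with $\chi=Q-P$,
$$\|\Gamma(\chi,\chi)\|\le\tfrac14\mathrm{KGD}(Q)\quad\text{whenever }\mathrm{KGD}(Q)\le\eta.\tag{13}$$

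**Weak interactions.** Let $\epsilon=\|w\|_{C^s}\le1$. In this paragraph, constants depend only on $k$ and $Q_0$. Lemma 1(iii) gives $Qa+Pa\lesssim1+\mathrm{KGD}(Q)$. We also have $\|\nabla W\chi\|_\infty\lesssim\epsilon\min(1,[\chi])$. By (10),
$$\|\Gamma(\chi,Q)\|+\|\Gamma(\chi,\chi)\|\lesssim\epsilon\,([\chi]+\mathrm{KGD}(Q)).\tag{14}$$
Let $A_0$ be the operator $A$ for $w=0$. Then
$$D_Q=A_0\chi-\Gamma(P,\chi)-\Gamma(\chi,Q),\qquad|\Gamma(P,\chi)|_*=\|(\nabla WP)\,a\chi\|_{-s}\lesssim\epsilon[\chi].$$
Lemma 4 for $A_0$ yields $[\chi]\lesssim\mathrm{KGD}(Q)+\epsilon[\chi]$. For small $\epsilon$ the last term can be absorbed, and (14) then gives (13) with $\eta=\infty$.

**General interactions.** It suffices to show that $\|\Gamma(\chi_j,\chi_j)\|\le o(1)\,\mathrm{KGD}(Q_j)$ whenever $\mathrm{KGD}(Q_j)\to0$, where $\chi_j=Q_j-P$. In that case $Q_j\to P$ weakly, and $a$ is uniformly integrable by Lemma 1(iii).

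For $\|v\|\le1$, we have $\langle\Gamma(\chi_j,\chi_j),v\rangle=\chi_jf_{j,v}$, where
$$f_{j,v}(x')=\int\nabla_1w(x,x')\cdot v(x)\,\mathrm d\chi_j(x).$$
For $|\alpha|\le s-1$,
$$|\partial^\alpha f_{j,v}(x')|\le\Big\|\int\partial_2^\alpha\nabla_1w(x,x')\,k_x\,\mathrm d\chi_j(x)\Big\| .$$
The right side does not depend on $v$ and is bounded in $j$ and $x'$. It tends to zero for each $x'$, because the integrand is continuous in $x$ and has norm $O(a(x))$. Dominated convergence gives $\sup_v\|f_{j,v}/a\|_{H^{s-1}}\to0$, so $\|\Gamma(\chi_j,\chi_j)\|\le o(1)[\chi_j]$.

By Lemma 4 and (9), $[\chi_j]\lesssim\mathrm{KGD}(Q_j)+o(1)[\chi_j]$. Absorbing the last term proves the claim, and hence (13).

**Part 1.** By (9),
$$D_{(1-t)Q+tP}=(1-t)D_Q+t(1-t)\Gamma(\chi,\chi).$$
By (13), its norm is at most $(1-\frac34t)\mathrm{KGD}(Q)$. So the segment from $Q$ to $P$ stays in every sublevel set that contains $Q$, and $Q$ lies in no spurious valley.

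**Part 2.** Put $e_n=\mathrm{KGD}(Q_n)^2$ and $t=1/(n+1)$, and suppose $e_n\le\eta^2$. Apply (4) to $Q\mapsto D_Q$ with $R=P$. With $\bar\chi=(1-t)(Q_n-P)$,
$$Y=A\zeta-\Gamma(\bar\chi,\zeta)-\Gamma(\zeta,\bar\chi),\qquad Z=-\Gamma(\zeta,\zeta).$$
All moments of $P$ are finite. So (10) and Lemma 1(iii) give $\mathbb E\|Y\|^2\lesssim1+e_n$ and $\mathbb E\|Z\|^2\lesssim1$. The greedy point is at least as good as a random one. For all $n$ beyond a fixed threshold, therefore,
$$e_{n+1}\le(1-\tfrac34t)^2e_n+Ct^2(1+e_n)\le(1-\tfrac54t)e_n+Ct^2 .$$
This implies $e_{n+1}\le\max(e_n,Ct)$. So once $e_n\le\eta^2$ holds at a sufficiently large $n$, it holds at all later times. From then on,
$$(n+1)e_{n+1}\le\Big(1-\frac1{4n}\Big)ne_n+\frac Cn\le\max(ne_n,4C).$$
Hence $ne_n$ is bounded, that is, $\mathrm{KGD}(Q_n)=O(n^{-1/2})$. ∎
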